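\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=3cm,right=2.5cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Second-order differential stability of linear control problems
with an $L^p$ energy constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} A time-invariant linear system with a perturbed initial state, a noise in $L^p$, and controls in the unit ball of $L^p$, $1<p<\infty$, is studied for a quadratic terminal or integral cost of the state. On the set of parameters where the control constraint is binding, the optimal value function is twice Fr\'echet differentiable. We ask when it is of class $C^2$ there. For the terminal cost, under a Chebyshev-type condition on the system, this fails exactly when the controllability index $\nu$ is at least $5$ and $2+\frac1{\sigma-1}\le p<2\sigma+1$, where $\sigma=\lfloor(\nu-1)/2\rfloor$. The same criterion holds for the boundary of the reachable set. For the integral cost, if the control and the noise have uniform relative degrees, it fails exactly when $2<p<p^*$, with an explicit $p^*\in(2,\infty]$. When both degrees equal one, $p^*=2+\sqrt2$.
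\end{quote}

\section{Introduction}

Derivatives of the optimal value function connect dynamic programming with the Maximum Principle. The first derivative gives the adjoint variable, and the second one describes how the adjoint variable reacts to perturbations.

\medskip
For convex problems with a linear state equation, where the initial state and an $L^p$ noise are the parameters, subgradients of the optimal value function $V$ were computed by Thuy and Toan \cite{TT}. An, Yao and Yen \cite{AYY} added a convex control constraint with nonempty interior in $L^p$ and showed that, under their regularity assumptions, there is at most one subgradient. Their model example is a vehicle whose control lies in the unit ball of $L^2$. Differentiability of value functions under pointwise control constraints is treated, for instance, in \cite{DJV,Goebel}.

\medskip
Here we keep the parameters of \cite{AYY}, take the unit ball of $L^p$ as the control set, and ask: \textit{for which exponents $p$ is $V$ twice continuously differentiable?} The matrices are constant and the cost is quadratic. We work on the open set $W_0$ of parameters at which the constraint is binding, since second derivatives need not exist on its boundary. On $W_0$, the function $V$ is always twice Fr\'echet differentiable, and it is $C^2$ if $p\le2$. For $p>2$ the continuity of the Hessian can be lost, and it can return when $p$ grows further.

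For the terminal cost, under the Chebyshev-type assumption (A1) below, $V$ fails to be $C^2$ on $W_0$ if and only if the controllability index $\nu$ and the exponent $p$ satisfy
\begin{equation}\label{window}
\nu\ge5,\qquad 2+\frac1{\sigma-1}\le p<2\sigma+1,\qquad\text{where }\ \sigma=\Big\lfloor\frac{\nu-1}2\Big\rfloor .
\end{equation}
We also find all the points of discontinuity. Thus chains of at most four integrators have no exceptional exponents, while for five integrators these fill the interval $[3,5)$.

For the integral cost, suppose that the control and the noise act on the penalized output with uniform relative degrees $r$ and $\rho$. This is assumption (A2). With one input and one output, it holds as soon as both the control and the noise influence the output. Then $V$ fails to be $C^2$ on $W_0$ if and only if $2<p<p^*$, where
\begin{equation}\label{pstar}
p^*=\begin{cases}
+\infty&\text{if }\rho<r,\\[3pt]
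\dfrac{\rho+1+\sqrt{\rho^2+2r-1}}{\rho-r+1}&\text{if }\rho=r\text{ or }r=1,\\[9pt]
2r+1&\text{if }\rho>r\ge2.
\end{cases}
\end{equation}

\medskip
Two earlier works are closest to ours. Gusev \cite{Gusev} gave sufficient conditions for the reachable set under an $L^p$ bound to have a smooth boundary when $1<p\le2$. Under (A1), Corollary~\ref{cor} settles the $C^2$ smoothness of this boundary for every $p\in(1,\infty)$. Christof \cite{Christof} proved the Fr\'echet differentiability of the solution map of $-\Delta y+\operatorname{sgn}(y)|y|^a=u$, $0<a<1$, by means of a Sobolev space with the weight $|y|^{a-1}$. Our Lemma~\ref{epi} and Proposition~\ref{hess} adapt his argument, which belongs to the theory of second-order epi-derivatives \cite{Do}. It is also known that continuous differentiability of a proximal mapping is governed by the epi-convergence of such derivatives; see \cite{HS,PR}. Our contribution is to decide when this convergence takes place. Recall that a plane shadow of a $C^\infty$ convex body in $\R^3$ can be twice differentiable without being $C^2$, as Kiselman \cite{Kiselman} showed. In the present setting the same behavior occurs for natural linear images of the $L^p$ ball.

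\medskip
Section 2 states the problem and collects some standard facts. Section 3 contains the formula for the Hessian and the two classification theorems. Section 4 applies them to the vehicle model and to chains of integrators.

\section{Preliminaries}

Let $1<p<\infty$ and $\frac1p+\frac1q=1$. Function spaces are taken over $[0,1]$ unless another interval is indicated. We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure, and $\|\cdot\|_I$ for the supremum norm on $I$. The letter $c$ denotes positive constants which may change from line to line.

Let $A,B,C,D$ be constant real matrices of sizes $n\times n$, $n\times m$, $n\times k$, $l\times n$. For $w=(\alpha,\theta)\in W:=\R^n\times L^p([0,1],\R^k)$, consider the system
\begin{equation}\label{sys}
\dot x=Ax+Bu+C\theta\ \ \text{a.e. on }[0,1],\qquad x(0)=\alpha,\qquad \int_0^1|u(t)|^p\,dt\le1,
\end{equation}
with one of the two costs
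\[
{\rm(T)}\quad \frac12|x(1)|^2,\qquad\qquad {\rm(I)}\quad\frac12\int_0^1|Dx(t)|^2\,dt .
\]
The minimal cost is denoted by $V(w)$.

\medskip
Put $H=\R^n$ for (T) and $H=L^2([0,1],\R^l)$ for (I). The element $x(1)$, respectively $Dx(\cdot)$, of $H$ has the form $Sw+Ru$, where the linear operators $S$ and $R$ are compact by the Arzel\`a--Ascoli theorem. The adjoint $\Lambda=R^*$ is given by $(\Lambda\zeta)(t)=B^Te^{A^T(1-t)}\zeta$ for (T), and by
\begin{equation}\label{adj}
\Lambda\zeta=B^T\psi,\qquad\dot\psi=-A^T\psi-D^T\zeta,\qquad\psi(1)=0
\end{equation}
for (I). In both cases $\Lambda:H\to C([0,1],\R^m)$ is compact.

The set $K=\{Ru\mid\|u\|_p\le1\}$ is compact, convex and symmetric, with support function $\|\Lambda\,\cdot\|_q$, and $V(w)=\frac12\dist(Sw,K)^2$. Let $P_K$ be the metric projection onto $K$. By Moreau's results \cite{Moreau}, $\xi(z):=z-P_Kz$ is the Fr\'echet gradient of $\frac12\dist(z,K)^2$, it is nonexpansive in $z$, and it is the unique minimizer of $\frac12\|\cdot-z\|^2+\|\Lambda\,\cdot\|_q$. Set
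\[
\xi_w=\xi(Sw),\qquad y_w=\Lambda\xi_w,\qquad W_0=\{w\in W\mid y_w\neq0\}.
\]
Then $\nabla V(w)=S^*\xi_w$. The \textit{switching function} $y_w$ is the gradient of the cost with respect to $u$ at an optimal control. So the open set $W_0$ consists of the parameters at which the constraint is \textit{binding}, in the sense that its removal would lower the optimal value. The derivative of the $L^q$ norm at $y\ne0$ is
\[
U(y)=\|y\|_q^{1-q}\varphi(y),\qquad\text{where }\varphi(v)=|v|^{q-2}v,\quad\varphi(0)=0 .
\]
Hence, for any $\xi\in H$ with $\Lambda\xi\ne0$,
\begin{equation}\label{opt}
\xi=\xi_w\iff Sw=\xi+RU(\Lambda\xi).
\end{equation}

\medskip
For $\eta\in C^j$, the divided difference $\eta[t_0,\dots,t_j]$ is an average of $\eta^{(j)}/j!$ over the convex hull of the nodes, and it depends continuously on the nodes, which may coincide. The Hermite interpolation polynomial of $\eta$ at $t_1,\dots,t_j$ has the Newton coefficients $\eta[t_1],\dots,\eta[t_1,\dots,t_j]$, and the interpolation error at $t$ equals $\eta[t_1,\dots,t_j,t](t-t_1)\cdots(t-t_j)$. The multiplicity of a zero of a vector function is the order of its first nonvanishing derivative.

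\medskip
The next fact is part of the theory of Mosco convergence \cite{Attouch}. We include the short proof.

\begin{lemma}\label{mosco}
Let $f_i,f:H\to[0,\infty]$ be convex, lower semicontinuous, and zero at the origin. Suppose that $\liminf f_i(\zeta_i)\ge f(\zeta)$ whenever $\zeta_i\rightharpoonup\zeta$, and that each $\zeta$ with $f(\zeta)<\infty$ is the strong limit of some $\zeta_i$ with $f_i(\zeta_i)\to f(\zeta)$. Let $T_ie$ and $Te$ minimize $\|\cdot-e\|^2+f_i$ and $\|\cdot-e\|^2+f$. Then $T_i\to T$ uniformly on compact sets.
\end{lemma}

\begin{proof}
We have $\|T_ie-e\|\le\|e\|$. Along a subsequence with $T_ie\rightharpoonup\zeta$, the minimal values $m_i=\|T_ie-e\|^2+f_i(T_ie)$ satisfy
\[
\|\zeta-e\|^2+f(\zeta)\le\liminf m_i\le\limsup m_i\le\|Te-e\|^2+f(Te).
\]
So $\zeta=Te$ and $\|T_ie-e\|\to\|Te-e\|$. Therefore $T_ie\to Te$. The convergence is uniform on compact sets because the $T_i$ are nonexpansive.
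\end{proof}

\section{The main results}

For $v,v'\in\R^m$ with $v\ne0$, put
\[
\omega(v,v')=|v|^{q-2}|v'|^2+(q-2)|v|^{q-4}\langle v,v'\rangle^2 .
\]
Let $\omega(0,0)=0$. For $v'\ne0$, let $\omega(0,v')$ be $0$, $|v'|^2$ or $+\infty$ according as $p<2$, $p=2$ or $p>2$. The function $\omega$ is nonnegative and lower semicontinuous, and it is continuous if $p\le2$. If $p>2$, we always write
\[
s=2-q=\frac{p-2}{p-1}\in(0,1),\qquad M=\lceil1/s\rceil\ge2 .
\]
In this case, with the convention $0\cdot\infty=0$,
\begin{equation}\label{weight}
(1-s)|v|^{-s}|v'|^2\le\omega(v,v')\le|v|^{-s}|v'|^2 .
\end{equation}
For continuous functions $y\ne0$ and $\eta$, define
\begin{gather*}
\Omega_y(\eta)=\int_0^1\omega(y(t),\eta(t))\,dt,\qquad \D(y)=\{\zeta\in H\mid\Omega_y(\Lambda\zeta)<\infty\},\\
Q_y(\eta)=\|y\|_q^{1-q}\,\Omega_y(\eta)-\frac{q-1}{\|y\|_q}\langle U(y),\eta\rangle^2
=\|y\|_q^{1-q}\min_{\lambda\in\R}\Omega_y(\eta-\lambda y).
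\end{gather*}
By Fatou's lemma, $Q_y(\eta)$ is lower semicontinuous in $(y,\eta)$ for uniform convergence. The function $Q_y\circ\Lambda$ is a nonnegative quadratic form on the subspace $\D(y)$ and equals $+\infty$ elsewhere. Let $T_ye$ be the minimizer of $\|\zeta-e\|^2+Q_y(\Lambda\zeta)$. In terms of the associated bilinear form, it is the element of $\D(y)$ with
\begin{equation}\label{euler}
\langle T_ye,\zeta\rangle+Q_y(\Lambda T_ye,\Lambda\zeta)=\langle e,\zeta\rangle\qquad\forall\zeta\in\D(y).
\end{equation}
So $T_y$ is linear and self-adjoint, $\|T_y\|\le1$, and $\ker T_y=\D(y)^\perp$.

\begin{lemma}\label{epi}
Let $y\ne0$, $\eta$, $\eta_i$ be continuous, $\tau_i\downarrow0$, and
$\Delta_i(\eta)=2\tau_i^{-2}\big(\|y+\tau_i\eta\|_q-\|y\|_q-\tau_i\langle U(y),\eta\rangle\big)$.
Then $\Delta_i(\eta)\to Q_y(\eta)$. If $\eta_i\to\eta$ uniformly, then $\liminf\Delta_i(\eta_i)\ge Q_y(\eta)$.
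\end{lemma}

\begin{proof}
Put $\delta_i(v,v')=2\tau_i^{-2}\big(\frac1q|v+\tau_iv'|^q-\frac1q|v|^q-\tau_i\langle\varphi(v),v'\rangle\big)\ge0$. Taylor's formula for $v\neq0$ and inspection for $v=0$ show that $\delta_i(v,v')\to\omega(v,v')$, and that $\liminf\delta_i(v,v_i')\ge\omega(v,v')$ if $v_i'\to v'$. For $q\ge2$, the $\delta_i$ are uniformly bounded on bounded sets. For $q<2$, one has $\delta_i(v,v')\le c|v|^{q-2}|v'|^2$. This follows from Taylor's formula if $\tau_i|v'|\le|v|/2$, and from $\delta_i\le c\tau_i^{q-2}|v'|^q$ otherwise. By Fatou's lemma and dominated convergence, the numbers $d_i=\int\delta_i(y,\eta_i)\,dt$ satisfy $\liminf d_i\ge\Omega_y(\eta)$, and $d_i\to\Omega_y(\eta)$ if $\eta_i\equiv\eta$.

The increment of $\frac1q\|\cdot\|_q^q$ from $y$ to $y+\tau_i\eta_i$ is $\tau_i\langle\varphi(y),\eta_i\rangle+\frac12\tau_i^2d_i$. As $\varphi$ is continuous, it also equals $\tau_i\langle\varphi(y),\eta\rangle+o(\tau_i)$. Expanding $a\mapsto(qa)^{1/q}$ to the second order gives
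\[
\Delta_i(\eta_i)=\|y\|_q^{1-q}d_i-(q-1)\|y\|_q^{-1}\langle U(y),\eta\rangle^2+o(1),
\]
and both assertions follow.
\end{proof}

\begin{proposition}\label{hess}
For both costs, $\nabla V$ is Fr\'echet differentiable at every $w\in W_0$, and $\nabla^2V(w)=S^*T_{y_w}S$. If $p\le2$, then $V\in C^2(W_0)$.
\end{proposition}

\begin{proof}
Let $z=Sw$, $y=y_w$, and $\tau_i\downarrow0$. Substitute $\xi_w+\tau_i\zeta$ into the minimization problem for $\xi(z+\tau_ie)$ and use \eqref{opt}. It follows that $(\xi(z+\tau_ie)-\xi(z))/\tau_i$ minimizes $\|\zeta-e\|^2+\Delta_i(\Lambda\zeta)$. The operator $\Lambda$ turns weak convergence into uniform convergence. So, by Lemmas~\ref{mosco} and~\ref{epi}, these quotients tend to $T_ye$ uniformly on the relatively compact set $\{Sw'\mid\|w'\|\le1\}$. This proves the first assertion.

If $p\le2$ and $w_i\to w$, then $Q_{y_{w_i}}(\Lambda\zeta)\to Q_y(\Lambda\zeta)$ for all $\zeta$. By Lemma~\ref{mosco}, $T_{y_{w_i}}S\to T_yS$ in norm.
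\end{proof}

In all the remaining lemmas, $p>2$. The first of them gives one test for continuity of the Hessian and one for discontinuity.

\begin{lemma}\label{test}
Let $w_i\to w$ in $W_0$, $y_i=y_{w_i}$, and $y=y_w$. Call $\zeta\in\D(y)$ \emph{recoverable} if there are $\zeta_i\to\zeta$ with $\Omega_{y_i}(\Lambda\zeta_i)\to\Omega_y(\Lambda\zeta)$.

{\rm(i)} If every $\zeta\in\D(y)$ is recoverable, then $\nabla^2V(w_i)\to\nabla^2V(w)$ in norm.

{\rm(ii)} Let $S$ have dense range and let $\Lambda:H\to C^{b-1}$ be compact, $b\ge1$. Suppose that there are distinct points $t_{i1},\dots,t_{ib}$, tending to $\bar t$, such that $|y_i|^{-s}$ is not integrable near any of them. If $(\Lambda\zeta)^{(b-1)}(\bar t)\ne0$ for some $\zeta\in\D(y)$, then $\nabla^2V(w_i)\not\to\nabla^2V(w)$.
\end{lemma}

\begin{proof}
Assertion (i) follows from Lemma~\ref{mosco} and the compactness of $S$. For (ii), put $v=(\Lambda\zeta)^{(b-1)}(\bar t)$ and define $e_i\in H$ by $\langle e_i,\zeta'\rangle=\langle v,(\Lambda\zeta')[t_{i1},\dots,t_{ib}]\rangle$. If $\zeta'\in\D(y_i)$, then $\Lambda\zeta'$ vanishes at all $t_{ij}$ by \eqref{weight}. Hence $T_{y_i}e_i=0$. By the compactness of $\Lambda$, the $e_i$ converge in norm to the element $e$ given by $\langle e,\zeta'\rangle=\langle v,(\Lambda\zeta')^{(b-1)}(\bar t)\rangle/(b-1)!$. Since $\langle e,\zeta\rangle\ne0$, we have $T_ye\ne0$. If the Hessians converged, the density of the range of $S$ would give $T_{y_i}\to T_y$ in the weak operator topology, and so $T_ye=0$.
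\end{proof}

By \eqref{weight}, for $\eta\in C^{b-1}$ with $\Omega_y(\eta)<\infty$,
\begin{equation}\label{forced}
|y(t)|\le c|t-\bar t|^\gamma,\quad\gamma s\ge2b-1\quad\Longrightarrow\quad\eta(\bar t)=\dots=\eta^{(b-1)}(\bar t)=0 .
\end{equation}
Indeed, otherwise the integrand of $\Omega_y(\eta)$ would be at least $c|t-\bar t|^{-1}$ near $\bar t$. In particular, a zero of $y$ of multiplicity $M$ forces $\eta$ to vanish. A zero of multiplicity $\mu$ can split into $\lfloor\mu/M\rfloor$ such zeros, and together they may impose more conditions on $\eta$ than the original one. Accordingly, we call an integer $\mu\ge1$ \textit{critical} if
\[
\mu s<2\lfloor\mu/M\rfloor-1 .
\]

\begin{lemma}\label{crit}
The least critical integer is $\mu_p=2\max\{M,\lfloor(p+1)/2\rfloor\}$. One has $\mu_p=bM$, where $b=2$ if $p<3$, and $b=\lfloor(p+1)/2\rfloor$ if $p\ge3$.
\end{lemma}

\begin{proof}
As $Ms\ge1$, no $\mu<2M$ is critical. If $p<3$, then $M\ge3$ and $2Ms<2M/(M-1)\le3$, so $2M$ is critical. If $p\ge3$, then $M=2$. Since $1-s=1/(p-1)$, the number $2b$ is critical exactly when $2b>p-1$. The number $2b+1$ can be critical only if $2b$ is.
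\end{proof}

The next lemma shows that $\lfloor\mu/M\rfloor$ well-placed zeros compensate for any splitting. Divided differences are used for sublevel estimates in \cite{CCW}, and clusters of roots for integrals of this kind in \cite{PS}.

\begin{lemma}\label{split}
Let $y_i\to y$ in $C^\mu$, and let $\bar t$ be a zero of $y$ of multiplicity $\mu$. There are a neighborhood $I$ of $\bar t$ in $[0,1]$ and monic polynomials $\pi_i$ of degree $\lfloor\mu/M\rfloor$, whose roots lie in $I$ and tend to $\bar t$, such that the functions $\pi_i^2|y_i|^{-s}$, with $i$ large, are uniformly integrable on $I$.
\end{lemma}

\begin{proof}
\textit{Step 1} (a lower bound). Let $f\in C^\mu(I,\R)$ satisfy $|f^{(\mu)}|\ge c_0>0$ on a compact interval $I$. We claim that, for some $t_1,\dots,t_\mu\in I$,
\begin{equation}\label{lower}
|f(t)|\ge\frac{c_0}{(\mu+1)!}\prod_{j=1}^\mu|t-t_j|\qquad\forall t\in I.
\end{equation}
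For $\eps>0$, put $f_\eps=|f|+\eps$ and let $t_1,\dots,t_\mu$ maximize $\prod_{a<j}|t_a-t_j|\big/\prod_jf_\eps(t_j)$. These points are distinct. Take any other point $t_0\in I$, and put $\beta_j=f_\eps(t_j)/\prod_{a\ne j}|t_j-t_a|$, where now $0\le a,j\le\mu$. The maximized expression, evaluated at the points other than $t_j$, equals $\beta_j$ times a factor independent of $j$. Hence $\beta_j\le\beta_0$ and
\[
c_0/\mu!\le|f[t_0,\dots,t_\mu]|\le\beta_0+\dots+\beta_\mu\le(\mu+1)\beta_0 .
\]
This is \eqref{lower} with $f_\eps$ on the left. Let $\eps\to0$ along a sequence for which the nodes converge.

Applying the claim to $\langle y_i,y^{(\mu)}(\bar t)\rangle$ on a small interval $I$, we get $t_{i1}\le\dots\le t_{i\mu}$ with $|y_i(t)|\ge c\prod_j|t-t_{ij}|$ on $I$. The inequality passes to the limit along subsequences. Since $y(t)=O(|t-\bar t|^\mu)$, all $t_{ij}$ tend to $\bar t$.

\textit{Step 2} (choice of the roots). Let $\pi_i(t)$ be the product of the factors $t-t_{ij}$ with $j$ divisible by $M$. Then $\pi_i^2|y_i|^{-s}\le c\prod_j|t-t_{ij}|^{e_j}$, where $e_j=2-s$ if $M$ divides $j$, and $e_j=-s$ otherwise. A block of consecutive indices containing exactly $a$ multiples of $M$ has at most $aM+M-1$ elements. As $Ms<1+s<2$, the sum of the $e_j$ over any block is at least $-\beta$, where $\beta=(M-1)s<1$.

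Fix $t\in I$ different from the nodes. List the indices by increasing distance of $t_{ij}$ from $t$, breaking ties so that each initial part of the list is a block. Let $d_1\le\dots\le d_\mu$ be these distances, let $d_{\mu+1}=1$, and let $E_j\ge-\beta$ be the sum of the first $j$ exponents in the list. Then
\[
\prod_j|t-t_{ij}|^{e_j}=\prod_j(d_j/d_{j+1})^{E_j}\le d_1^{-\beta}\le\sum_j|t-t_{ij}|^{-\beta},
\]
and the right-hand sides are uniformly integrable.
\end{proof}

For switching functions which are not smooth enough, we need a substitute.

\begin{lemma}\label{remez}
Let $\mu\ge1$ be an integer with $\mu s<1$. There is $\delta>0$, depending only on $\mu$ and $s$, with the following property. Let $y_i$ be continuous on a compact interval $I$, with $\inf_i\|y_i\|_I>0$. Suppose that for each $i$ and each compact interval $I'\subset I$ there is a vector polynomial $P$ of degree at most $\mu$ with $\|y_i-P\|_{I'}\le\delta\|y_i\|_{I'}$. Then the functions $|y_i|^{-s}$ are uniformly integrable on $I$.
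\end{lemma}

\begin{proof}
The Remez inequality \cite{BE} states that $\|P\|_{I'}\le(4|I'|/|G|)^\mu\|P\|_G$ for a scalar polynomial of degree at most $\mu$ and a set $G\subset I'$ of positive measure. It extends to vector polynomials by taking scalar products with unit vectors. Choose $\delta<1/2$ such that $\vartheta:=4(4\delta)^{1/\mu}<\delta^s$. On the part of $I'$ where $|y_i|<\delta\|y_i\|_{I'}$, we have $|P|\le4\delta\|P\|_{I'}$. So this part has measure at most $\vartheta|I'|$.

Put $G_j=\{t\in I\mid|y_i(t)|<\delta^j\|y_i\|_I\}$ for $j\ge1$. If $I'$ is the closure of a component of $G_j$, then $\|y_i\|_{I'}=\delta^j\|y_i\|_I$. By induction, $|G_j|\le\vartheta^j|I|$. Thus $\int_{G_j}|y_i|^{-s}dt\le c\sum_{a\ge j}(\vartheta\delta^{-s})^a$, which tends to zero as $j\to\infty$, uniformly in $i$.
\end{proof}

For the cost (T) and $\mathbf t=(t_1,\dots,t_N)\in[0,1]^N$, let $E(\mathbf t)$ be the space of all $\zeta\in\R^n$ such that $\Lambda\zeta$ vanishes at the nodes $t_j$, counted with multiplicities. The first assumption below is used for (T), and the second one for (I).

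\begin{description}
\item[(A1)] The pair $(A,B)$ is controllable, and $\dim E(\mathbf t)$ depends only on the number $N$ of nodes.
\item[(A2)] There are integers $r,\rho\ge1$ such that
\begin{align*}
&DA^jB=0\quad(0\le j<r-1),&&\rank DA^{r-1}B=m,\\
&DA^jC=0\quad(0\le j<\rho-1),&&\rank DA^{\rho-1}C=l.
\end{align*}
\end{description}
The \textit{controllability index} $\nu$ is the least $N$ with $\rank[B,AB,\dots,A^{N-1}B]=n$. A classical disconjugacy argument gives a sufficient condition for (A1).

\begin{proposition}\label{cheb}
If $m=1$, the pair $(A,B)$ is controllable, and $|\operatorname{Im}\lambda|<\pi$ for all eigenvalues $\lambda$ of $A$, then {\rm(A1)} holds with $\nu=n$. Direct products of systems satisfying {\rm(A1)} also satisfy it.
\end{proposition}

\begin{proof}
The functions $\Lambda\zeta$ solve a scalar equation of order $n$ whose characteristic roots are the eigenvalues of $-A$. A quadratic factor with roots $a\pm\mathrm i\beta$, $0<\beta<\pi$, annihilates the function $e^{at}\cos\beta(t-\frac12)$, which is positive on $[0,1]$. So it splits into real first-order factors with smooth coefficients. By Rolle's theorem, a nonzero $\Lambda\zeta$ has at most $n-1$ zeros. Since $\Lambda$ is injective, $\dim E(\mathbf t)=\max\{n-N,0\}$. For a direct product, $E(\mathbf t)$ is the product of the corresponding spaces.
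\end{proof}

For the cost (I) under (A2), put
\[
d=r+\rho,\qquad Y=\{\eta\in W^{r,2}([0,1],\R^m)\mid\eta(1)=\dots=\eta^{(r-1)}(1)=0\}.
\]

\begin{lemma}\label{onto}
For the cost {\rm(I)} under {\rm(A2)}, the operator $S$ maps $W$ continuously onto $W^{\rho,p}$. The operator $\Lambda$ is continuous from $H$ to $Y$ and from $W^{\rho,p}$ to $W^{d,p}$. It has a continuous linear right inverse $\Gamma:Y\to H$ which is also continuous from $Y\cap W^{d,p}$ to $W^{\rho,p}$.
\end{lemma}

\begin{proof}
For $u=0$ and $z=Dx=Sw$, we have $z^{(j)}=DA^jx$ if $j<\rho$, and $z^{(\rho)}=DA^\rho x+DA^{\rho-1}C\theta$. The block matrix $(DA^jA^{\rho-1-a}C)_{0\le j,a<\rho}$ is triangular with surjective diagonal blocks. So $\alpha$ can be chosen to give any values of $z(0),\dots,z^{(\rho-1)}(0)$. Any $z^{(\rho)}\in L^p$ is then produced by the feedback $\theta=G(z^{(\rho)}-DA^\rho x)$, where $G$ is a right inverse of $DA^{\rho-1}C$.

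By \eqref{adj}, the function $\eta=\Lambda\zeta$ satisfies $\eta^{(j)}=(-1)^j(A^jB)^T\psi$ if $j<r$, and $(-1)^r\eta^{(r)}=(A^rB)^T\psi+(DA^{r-1}B)^T\zeta$. This gives the properties of $\Lambda$. To define $\Gamma\eta=\zeta$, solve \eqref{adj} with the feedback $\zeta=G'((-1)^r\eta^{(r)}-(A^rB)^T\psi)$, where $G'$ is a right inverse of $(DA^{r-1}B)^T$. Then $\zeta$ has the Sobolev regularity of $\eta^{(r)}$.
\end{proof}

We also need a local form of \eqref{opt} for the cost (I). Put
\[
\kappa(t)=-\int_0^t\big(De^{A(\tau-t)}B\big)^TDe^{A\tau}B\,d\tau,\qquad(\K_au)(t)=\int_a^t\kappa(t-\tau)u(\tau)\,d\tau .
\]
The function $\kappa$ is entire, and $\kappa(t)=O(|t|^{2r-1})$ near $0$ by (A2). We have $\Lambda Ru=B^T\psi$, where $\dot x=Ax+Bu$, $\dot\psi=-A^T\psi-D^TDx$, and $x(0)=\psi(1)=0$. By variation of constants, $\Lambda Ru-\K_au$ is the output $B^T\psi$ of the uncontrolled system with the same values of $x$ and $\psi$ at time $a$. So it is smooth, and it depends continuously on $(a,u)\in[0,1]\times L^p$ in every $C^j$ norm. By \eqref{opt} and Lemma~\ref{onto},
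\begin{equation}\label{local}
f_{w,a}:=y_w+\K_aU(y_w)=\Lambda Sw-(\Lambda R-\K_a)U(y_w)
\end{equation}
is a continuous function of $(w,a)\in W_0\times[0,1]$ with values in $W^{d,p}\subset C^{d-1,1-1/p}$. Moreover, for every interval $I\ni a$,
\begin{equation}\label{err}
\|y_w-f_{w,a}\|_I\le c|I|^{2r}\|y_w\|_I^{1-s},
\end{equation}
where $c$ is locally bounded in $w\in W_0$.

Conversely, local solutions of such an equation come from actual parameters. In the next lemma, time is shifted so that the horizon is $[-\frac12,\frac12]$.

\begin{lemma}\label{realize}
Consider the cost {\rm(I)} under {\rm(A2)}, and let $I=[-\ell,\ell]$ with $0<\ell<\frac12$. Suppose that $y_i\to y$ in $C(I,\R^m)$, that $y(t)\ne0$ for $t\ne0$, and that $y_i+\K_0\varphi(y_i)$ converges in $W^{d,p}(I)$. Then there are $w_i\to w$ in $W_0$ and a fixed neighborhood of $0$ on which $y_w$ and $y_{w_i}$, with $i$ large, are positive multiples of $y$ and $y_i$.
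\end{lemma}

\begin{proof}
On a compact interval $I'\subset I\setminus\{0\}$, the $|y_i|$ are eventually bounded away from zero. If $y_i$ converges in $W^{j,p}(I')$, then so does $\varphi(y_i)$, and $\K_0\varphi(y_i)$ converges in $W^{j+1,p}(I')$. By induction, $y_i$ and $\varphi(y_i)$ converge in $W^{d,p}(I')$.

Choose a cutoff $\chi\ge0$, supported inside $I$ and equal to $1$ near $0$, such that $\chi$ and $\chi^{1-s}$ are smooth. Since $\varphi(\chi y_i)=\chi^{1-s}\varphi(y_i)$, the functions $\chi y_i+\K_0\varphi(\chi y_i)$ converge in $W^{d,p}$ on the whole horizon. Put $\lambda_i=\|\chi y_i\|_q^{1-q}$ and $\tilde y_i=\lambda_i\chi y_i$, so that $U(\tilde y_i)=\lambda_i\varphi(\chi y_i)$. Then $F_i=\tilde y_i+\Lambda RU(\tilde y_i)$ converges in $W^{d,p}$ to the function $F$ built from $y$ in the same way. These functions belong to $Y$, because $\chi$ vanishes near the final time.

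By Lemma~\ref{onto} and the open mapping theorem, there are $w_i\to w$ with $Sw_i=\Gamma F_i$ and $Sw=\Gamma F$. The element $\xi_i=Sw_i-RU(\tilde y_i)$ satisfies $\Lambda\xi_i=\tilde y_i$. So $y_{w_i}=\tilde y_i$ by \eqref{opt}. The same argument applies to $w$.
\end{proof}

We turn to the two classification theorems, beginning with the terminal cost.

\begin{theorem}\label{terminal}
Consider the cost {\rm(T)} under {\rm(A1)}.

{\rm(i)} For $p>2$, the Hessian $\nabla^2V$ is continuous at $w\in W_0$ if and only if no zero of $y_w$ in $[0,1]$ has critical multiplicity.

{\rm(ii)} For $1<p<\infty$, one has $V\notin C^2(W_0)$ if and only if \eqref{window} holds.
\end{theorem}

\begin{proof}
The space $E(\mathbf t)$ is the kernel of a matrix of divided differences, which is continuous in $\mathbf t$ and has constant rank. Therefore:
\begin{itemize}
\item[(a)] if $\mathbf t^i\to\mathbf t$, then each $\zeta\in E(\mathbf t)$ is a limit of some $\zeta_i\in E(\mathbf t^i)$.
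\end{itemize}
If appending one node leaves $E(\mathbf t)$ unchanged, then by (A1) so does appending any other node. In that case $\Lambda$ vanishes on $E(\mathbf t)$. As $\Lambda$ is injective, we get:
\begin{itemize}
\item[(b)] if $E(\mathbf t)\ne\{0\}$, then appending any node makes this space smaller.
\end{itemize}

(i) Put $y=y_w$. It is analytic, so it has finitely many zeros. Suppose that none of them has critical multiplicity. Let $w_i\to w$; then $y_i=y_{w_i}\to y$ in every $C^j$. Take $\zeta\in\D(y)$. By \eqref{forced}, $\Lambda\zeta$ vanishes to order at least $\lfloor\mu/M\rfloor$ at each zero of multiplicity $\mu$. Let $\mathbf t^i$ list the roots of the polynomials $\pi_i$ which Lemma~\ref{split} assigns to all the zeros. By (a), there are $\zeta_i\in E(\mathbf t^i)$ tending to $\zeta$. The formula for the interpolation error gives $|\Lambda\zeta_i|\le c|\pi_i|$ for each of these polynomials. So the functions $\omega(y_i,\Lambda\zeta_i)$ are uniformly integrable for large $i$. They converge a.e. to $\omega(y,\Lambda\zeta)$. By Vitali's theorem $\zeta$ is recoverable, and Lemma~\ref{test}(i) applies.

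Now let $\bar t$ be a zero of critical multiplicity $\mu$, and put $b=\lfloor\mu/M\rfloor$. Choose distinct points $t_{i1},\dots,t_{ib}\in[0,1]$ tending to $\bar t$. By (a), there are $\xi_i\to\xi_w$ such that $y_i=\Lambda\xi_i$ vanishes to order at least $M$ at each $t_{ij}$. Thus $|y_i|^{-s}$ is not integrable there. Since $S(\alpha,0)=e^A\alpha$, by \eqref{opt} we have $\xi_i=\xi_{w_i}$ for some $w_i\to w$. By (b), there is $\zeta$ such that $\Lambda\zeta$ vanishes to order exactly $b-1$ at $\bar t$, and at least to the same order as $y$ at the other zeros of $y$. Criticality means that $2(b-1)-\mu s>-1$, so $\zeta\in\D(y)$. By Lemma~\ref{test}(ii), the Hessian is discontinuous at $w$.

(ii) The case $p\le2$ is covered by Proposition~\ref{hess}, so let $p>2$. Placing all nodes at $t=1$, we see that $E(\mathbf t)\ne\{0\}$ exactly when $N<\nu$. By \eqref{opt}, each $\xi\ne0$ equals $\xi_w$ for some $w\in W_0$. In view of (b), the multiplicities which occur are therefore $1,\dots,\nu-1$. So $V\notin C^2(W_0)$ if and only if $\mu_p\le\nu-1$. By Lemma~\ref{crit}, this means that $\sigma\ge(p-1)/(p-2)$ and $p<2\sigma+1$, which is \eqref{window}.
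\end{proof}

For the cost (T), the set $K$ is the reachable set of the noiseless system from the origin.

\begin{corollary}\label{cor}
Let $n\ge2$, $1<p<\infty$, and let {\rm(A1)} hold. The boundary of the reachable set $K\subset\R^n$ is a $C^2$ hypersurface if and only if \eqref{window} fails.
\end{corollary}

\begin{proof}
Since $S$ is onto, $V\in C^2(W_0)$ if and only if $\xi(\cdot)$ is $C^1$ outside $K$. If $\partial K$ is $C^2$, then $P_K$ is $C^1$ there \cite{Holmes}, and so is $\xi(\cdot)$.

Conversely, let $\xi(\cdot)$ be $C^1$ outside $K$. Then $\Sigma=\{z\mid|\xi(z)|=1\}$ is a compact $C^2$ hypersurface with unit normal $\xi(z)$. The map $P_Kz=RU(\Lambda\xi(z))$ sends $\Sigma$ onto $\partial K$. If $RU(\Lambda\xi)=RU(\Lambda\xi')$ for unit vectors $\xi,\xi'$, then $\langle U(\Lambda\xi'),\Lambda\xi\rangle=\|\Lambda\xi\|_q$, and the equality case of H\"older's inequality gives $\xi=\xi'$. So $P_K$ is injective on $\Sigma$. Its derivative at $z$ is $\mathrm{Id}-T_y$, where $y=\Lambda\xi(z)$. If $T_ye=e$, then $Q_y(\Lambda e)=0$ by \eqref{euler}. As $y\neq0$ a.e., $e$ is then a multiple of $\xi(z)$. Hence $P_K|_\Sigma$ is a $C^1$ embedding. Its image $\partial K$ has the $C^1$ unit normal $\xi\circ(P_K|_\Sigma)^{-1}$, so it is $C^2$.
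\end{proof}

For the integral cost there is a second source of discontinuity: the noise can spread an isolated zero of the switching function over an interval.

\begin{theorem}\label{integral}
Consider the cost {\rm(I)} under {\rm(A2)}, and let $1<p<\infty$. Then $V\notin C^2(W_0)$ if and only if $2<p<p^*$, where $p^*$ is given by \eqref{pstar}.
\end{theorem}

\begin{proof}
By Proposition~\ref{hess}, we may assume that $p>2$. Put $\gamma_0=(2r-1)/s$. We prove that $V\in C^2(W_0)$ if and only if both of the following conditions hold:
\begin{gather}
\gamma_0\le d-1/p,\label{c1}\\
r=1\quad\text{or}\quad p\ge2r+1.\label{c2}
\end{gather}
Inequality \eqref{c1} is equivalent to $(\rho-r+1)p^2-2(\rho+1)p+2\ge0$. It never holds if $\rho<r$. If $\rho\ge r$, the polynomial is negative at $2$, and its larger root is the fraction in \eqref{pstar}. This root exceeds $2r+1$ when $\rho=r$. When $\rho>r$, the inequality $p\ge2r+1$ gives $\gamma_0\le2r$ and hence \eqref{c1}. So the two conditions together are equivalent to $p\ge p^*$.

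\smallskip
In Steps 1--4, we assume \eqref{c1} and \eqref{c2}. Let $w_i\to w$ in $W_0$, $y_i=y_{w_i}$, $y=y_w$, $\zeta\in\D(y)$, and $\eta=\Lambda\zeta\in Y\subset C^{r-1}$. By Lemma~\ref{test}(i), it suffices to show that $\zeta$ is recoverable.

\smallskip
\textit{Step 1} (the zeros of $y$). Suppose that $|f_{w,a}(t)|\le c|t-a|^\gamma$ with $0<\gamma\le\gamma_0$. By Young's inequality, the right-hand side of \eqref{err} is at most $\frac12\|y\|_I+c|I|^{2r/s}$. Using \eqref{err} twice, we obtain
\begin{equation}\label{order}
|y(t)|\le c|t-a|^\gamma,\qquad|y(t)-f_{w,a}(t)|\le c|t-a|^{2r+\gamma(1-s)}\le c|t-a|^{\gamma+1}.
\end{equation}
Let $Z_0$ be the set of all $a$ such that $f_{w,a}^{(j)}(a)=0$ for all integers $0\le j<\gamma_0$. By \eqref{c1}, these $j$ do not exceed $d-1$, the set $Z_0$ is closed, and \eqref{order} holds with $\gamma=\gamma_0$ for $a\in Z_0$. By \eqref{forced} and the definition of $Y$,
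\begin{equation}\label{jets}
\eta=\dot\eta=\dots=\eta^{(r-1)}=0\quad\text{on }Z:=Z_0\cup\{1\}.
\end{equation}
If $\bar t\notin Z$ is a zero of $y$, then it is a zero of $f_{w,\bar t}$ of some multiplicity $\mu<\gamma_0$, and \eqref{order} gives
\begin{equation}\label{lead}
y(t)=(t-\bar t)^\mu(v+o(1)),\qquad v=f_{w,\bar t}^{(\mu)}(\bar t)/\mu!\ne0 .
\end{equation}
In particular, such zeros are isolated.

\smallskip
\textit{Step 2} (cutting off near $Z$). Take smooth functions $0\le\chi_\eps\le1$, equal to $0$ where $\dist(t,Z)\le\eps$ and to $1$ where $\dist(t,Z)\ge3\eps$, with $|\chi_\eps^{(j)}|\le c\eps^{-j}$ for $j\le r$. Each component of $Z_\eps=\{t\in[0,1]\mid0<\dist(t,Z)<3\eps\}$ has length at most $6\eps$ and an endpoint in $Z$. By \eqref{jets} and Poincar\'e's inequality,
\[
\|\eta^{(j)}\|_{L^2(Z_\eps)}\le(6\eps)^{r-j}\|\eta^{(r)}\|_{L^2(Z_\eps)},\qquad j\le r.
\]
Also, $\eta^{(r)}=0$ a.e. on $Z$, and $|Z_\eps|\to0$. So $\chi_\eps\eta\to\eta$ in $Y$, and $\zeta^\eps:=\zeta+\Gamma(\chi_\eps\eta-\eta)\to\zeta$. Moreover, $\Omega_y(\Lambda\zeta^\eps)=\int\chi_\eps^2\,\omega(y,\eta)\,dt\to\Omega_y(\eta)$. By a diagonal argument, $\zeta$ is recoverable if all $\zeta^\eps$ are. We may thus assume that $\eta$ vanishes near $Z$. Its support then contains finitely many zeros $\bar t$ of $y$, each satisfying \eqref{lead}.

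\smallskip
\textit{Step 3} (recovery for $p\ge2r+1$). Here $M=2$ and $\gamma_0\le2r$. So each $\bar t$ has multiplicity $\mu\le2r-1<\mu_p$, and $b:=\lfloor\mu/2\rfloor\le r-1$. By \eqref{forced}, $\eta^{(j)}(\bar t)=0$ for $j<b$. Since $\mu\le d-1$ and $\K_0:C\to C^{2r}$ is continuous, \eqref{local} shows that $y_i\to y$ in $C^\mu$.

Take $\pi_i$ from Lemma~\ref{split}, and let $h_i$ be the Hermite interpolation polynomial of $\eta$ at the $b$ roots of $\pi_i$ (with $h_i=0$ if $b=0$). Its coefficients tend to zero, and $|\eta-h_i|\le c|\pi_i|$ because $\eta\in C^b$. Let $\chi$ be a smooth cutoff, equal to $1$ near $\bar t$, whose support contains no other zero of $y$. Subtracting $\chi h_i$ from $\eta$ for each $\bar t$, we get functions $\eta_i\to\eta$ in $Y$. They are supported in a fixed compact set where $y$ vanishes only at the points $\bar t$, and the functions $\omega(y_i,\eta_i)$ are uniformly integrable for large $i$. By Vitali's theorem, the sequence $\zeta_i=\zeta+\Gamma(\eta_i-\eta)$ recovers $\zeta$.

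\smallskip
\textit{Step 4} (recovery for $r=1$). Here $\mu s<1$ at each $\bar t$. Given $\eps\in(0,1)$, choose a compact interval $I$, which is a neighborhood of $\bar t$ in $[0,1]$, such that $|I|\le\eps$ and $|f_{w_i,a}^{(\mu)}(t)-\mu!\,v|\le\eps$ for $a,t\in I$ and large $i$. For $I'=[a,a+\ell]\subset I$, let $P$ be the sum of $(t-a)^\mu v$ and the Taylor polynomial of $f_{w_i,a}$ at $a$ of degree $\mu-1$. Then $\ell^\mu\le c\|P\|_{I'}$. By Young's inequality, $\ell\|y_i\|_{I'}^{1-s}\le\ell^{1/s}+\|y_i\|_{I'}\le\ell^\mu+\|y_i\|_{I'}$. So \eqref{err} yields
\[
\|y_i-P\|_{I'}\le\eps\ell^\mu+c\ell^2\|y_i\|_{I'}^{1-s}\le c\eps\big(\|y_i-P\|_{I'}+\|y_i\|_{I'}\big),
\]
with $c$ independent of $\eps$, $i$ and $I'$. Also $\|y_i\|_I\to\|y\|_I>0$. For small $\eps$, Lemma~\ref{remez} shows that the $|y_i|^{-s}$, with $i$ large, are uniformly integrable on $I$. By Vitali's theorem, the constant sequence recovers $\zeta$. This proves sufficiency.

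\smallskip
\textit{Step 5} (a scheme for necessity). Shift the horizon to $[-\frac12,\frac12]$ and fix a unit vector $v\in\R^m$. Suppose that, along a sequence $\eps\downarrow0$, some functions $y_\eps\to y$ satisfy the hypotheses of Lemma~\ref{realize}, and that for an integer $1\le b\le r$ and some $\gamma>0$,
\begin{equation}\label{scheme}
\begin{gathered}
|y(t)|\ge\tfrac12|t|^\gamma,\qquad\gamma s<2b-1,\\
|y_\eps|^{-s}\text{ is not integrable near any of the points }\eps,2\eps,\dots,b\eps .
\end{gathered}
\end{equation}
Take $w$ from that lemma. If $\chi$ is a cutoff with small support, equal to $1$ near $0$, then $\zeta=\Gamma(\chi t^{b-1}v)$ belongs to $\D(y_w)$. By Lemma~\ref{onto}, $S$ has dense range and $\Lambda:H\to C^{b-1}$ is compact. So Lemma~\ref{test}(ii) shows that $\nabla^2V$ is discontinuous at $w$. It remains to construct $y_\eps$.

\smallskip
\textit{Step 6} (failure of \eqref{c1}). Choose $\gamma\in(d-1/p,\gamma_0)$. Put $b=r$, $\eps'=(r+1)\eps$, $y_\eps(t)=(|t|-\eps')_+^\gamma\,v$, and $y(t)=|t|^\gamma v$. Then \eqref{scheme} holds. Integrating the power series of $\kappa$ termwise, we get
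\[
\big(y_\eps+\K_0\varphi(y_\eps)\big)(t)=F_+(t-\eps')+F_-(t+\eps'),\qquad
F_\pm(t)=(\pm t)_+^\gamma v+(\pm t)_+^{2r+\gamma(1-s)}G_\pm(t),
\]
with entire functions $G_\pm$ independent of $\eps$. Both exponents exceed $d-1/p$, so $F_\pm\in W^{d,p}_{\rm loc}(\R)$. The required convergence follows from the continuity of translations.

\smallskip
\textit{Step 7} (failure of \eqref{c2}). Now $r\ge2$ and $p<2r+1$. By Lemma~\ref{crit}, $\mu:=\mu_p=bM$ with $b\le r$ and $\mu s<2b-1$. Hence $\lambda:=2r+\mu(1-s)>\mu+1$. Let $I=[-\ell,\ell]$ with $(b+1)\eps\le\ell<\frac12$, and put
\[
P_\eps(t)=\prod_{j=1}^b(t-j\eps)^M,\qquad\mathcal C_\eps=\big\{y\in C(I,\R^m)\ \big|\ |y-P_\eps v|\le\tfrac12|P_\eps|\big\}.
\]
For $y\in\mathcal C_\eps$, put $g=\K_0\varphi(y)$ and $g_j(t)=\int_0^{j\eps}\kappa(t-\tau)\varphi(y(\tau))\,d\tau$. Let $h$ be the polynomial of degree less than $\mu$ such that $h-g_j$ vanishes to order at least $M$ at $j\eps$, for $j=1,\dots,b$. We claim that
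\begin{equation}\label{self}
|g-h|\le c\ell|P_\eps|\quad\text{on }I,
\end{equation}
with $c$ independent of $\ell$, $\eps$ and $y$.

Since $|\varphi(y(\tau))|\le c(|\tau|+\eps)^{\mu(1-s)}$, we have $|g(t)|\le c(|t|+\eps)^\lambda$. Likewise, $|g_j^{(a)}(t)|\le c\eps^{\lambda-a}$ for $|t|\le(b+1)\eps$ and $a\le M$, because $|\kappa^{(a)}|\le c\eps^{2r-1-a}$ on the range of integration. So the coefficients of $\tau\mapsto h(\eps\tau)$ are $O(\eps^\lambda)$, and $|h(t)|\le c(|t|+\eps)^\lambda$. If $t$ is at distance at least $\eps/2$ from all the points $j\eps$, then $(|t|+\eps)^\mu\le c|P_\eps(t)|$, and \eqref{self} follows. If $\delta:=|t-j\eps|<\eps/2$, then $|P_\eps(t)|$ is comparable to $\delta^M\eps^{\mu-M}$, while
\[
|(h-g_j)(t)|\le c\delta^M\eps^{\lambda-M},\qquad
|(g-g_j)(t)|\le c\delta^{2r}\big(\delta^M\eps^{\mu-M}\big)^{1-s}\le c\delta^M\eps^{\lambda-M}.
\]
The last inequality uses $Ms<2r$. This proves \eqref{self}.

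Fix $\ell$ with $c\ell\le\frac12$. Then $y\mapsto P_\eps v+h-g$ maps the closed convex set $\mathcal C_\eps$ continuously into itself. Its values are bounded in $C^1(I)$, uniformly in $\eps$. By Schauder's theorem, it has a fixed point $y_\eps$. Along a sequence $\eps\downarrow0$, these fixed points converge uniformly to a function $y$ with $|y(t)|\ge\frac12|t|^\mu$. The coefficients of $h$ tend to zero, so $y_\eps+\K_0\varphi(y_\eps)=P_\eps v+h$ converges in $W^{d,p}(I)$. Finally, $|y_\eps|\le\frac32|P_\eps|$ and $Ms\ge1$. Thus \eqref{scheme} holds with $\gamma=\mu$, and the proof is complete.
\end{proof}

\section{Illustrative examples}

The vehicle model of \cite[Section 4]{AYY} is
\begin{equation}\label{car}
\dot x_1=x_2+\theta_1,\qquad\dot x_2=u+\theta_2,
\end{equation}
where $x_1$ is the position, $\theta_1$ is a wind, and $\theta_2$ is an error in the force. We replace the exponent $2$ used there by any $p\in(1,\infty)$.

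\begin{ex}\textit{(The vehicle with a terminal cost.)}
By Proposition~\ref{cheb}, (A1) holds with $\nu=2$. So $V$ is $C^2$ on $W_0=\{V>0\}$ for every $p$. If $Sw\in\partial K$, then $V$ has no second derivative at $w$. Indeed, $\frac12\dist(\cdot,K)^2$ vanishes on the convex body $K$, so a second derivative would be zero, whereas this function equals $\tau^2/2$ at distance $\tau$ along the outer normal.
\end{ex}

\begin{ex}\textit{(Chains of integrators.)}
Let $\dot x_j=x_{j+1}+\theta_j$ for $j<n$ and $\dot x_n=u+\theta_n$, with the cost (T). Here $\nu=n$. There are no exceptional exponents for $n\le4$. They form the interval $[3,5)$ for $n=5,6$, the interval $[\frac52,7)$ for $n=7,8$, and the interval $[\frac73,9)$ for $n=9,10$.

For $n=5$ and $p=4$, the discontinuity can be seen directly. The switching functions are the polynomials of degree at most $4$, and $s=\frac23$. Consider
\[
y_\eps(t)=\big((t-\tfrac12)^2-\eps^2\big)^2,\qquad0\le\eps<\tfrac12 .
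\]
For $\eps>0$, the integral $\int\eta^2y_\eps^{-2/3}dt$ is finite exactly when the polynomial $\eta$ vanishes at both points $\frac12\pm\eps$. For $\eps=0$, it is finite exactly when $\eta(\frac12)=0$. The rank of the Hessian equals $\dim\D(y_\eps)$. So it is $3$ for $\eps>0$ and $4$ for $\eps=0$, which is impossible for a continuous family.
\end{ex}

\begin{ex}\textit{(The vehicle with an integral cost.)}
Consider \eqref{car} with $p>2$. For the cost $\frac12\int(x_1^2+x_2^2)\,dt$, we have $r=\rho=1$. By Theorem~\ref{integral}, $V\in C^2(W_0)$ if and only if $p\ge2+\sqrt2$.

For the cost $\frac12\int x_1^2\,dt$, we have $r=2$, and the answer depends on where the noise enters. With the wind present, $\rho=1$, and $V\notin C^2(W_0)$ for all $p>2$. If $\theta_1$ is removed from the model, then $\rho=2$, and $V\in C^2(W_0)$ exactly for $p\ge3+\sqrt7$. If, in addition, the error in the force accumulates, so that $\dot x_2=u+x_3$ and $\dot x_3=\theta$, then $\rho=3$ and the condition becomes $p\ge5$.
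\end{ex}

\begin{thebibliography}{99}
\bibitem{AYY} D.T.V. An, J.-C. Yao, N.D. Yen, \textit{Differential stability of a class of convex optimal control problems}, arXiv:1707.03955.
\bibitem{Attouch} H. Attouch, \textit{Variational Convergence for Functions and Operators}, Pitman, Boston, 1984.
\bibitem{BE} P. Borwein, T. Erd\'elyi, \textit{Polynomials and Polynomial Inequalities}, Springer, New York, 1995.
\bibitem{CCW} A. Carbery, M. Christ, J. Wright, \textit{Multidimensional van der Corput and sublevel set estimates}, J. Amer. Math. Soc. 12 (1999), 981--1015.
\bibitem{Christof} C. Christof, \textit{Optimal control of semilinear elliptic partial differential equations with non-Lipschitzian nonlinearities}, arXiv:2406.03110.
\bibitem{Do} C.N. Do, \textit{Generalized second-order derivatives of convex functions in reflexive Banach spaces}, Trans. Amer. Math. Soc. 334 (1992), 281--301.
\bibitem{DJV} A. Dom\'inguez Corella, N. Jork, S. Volkwein, \textit{Differentiability of the value function in control-constrained parabolic problems}, arXiv:2412.20310.
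\bibitem{Goebel} R. Goebel, \textit{Convex optimal control problems with smooth Hamiltonians}, SIAM J. Control Optim. 43 (2005), 1787--1811.
\bibitem{Gusev} M.I. Gusev, \textit{On the smoothness of the boundary of the reachable set under integral control constraints}, Trudy Inst. Mat. Mekh. UrO RAN (2025), Math-Net.Ru: timm2175.
\bibitem{HS} N.T.V. Hang, E. Sarabi, \textit{Smoothness of subgradient mappings and its applications in parametric optimization}, arXiv:2311.06026.
\bibitem{Holmes} R.B. Holmes, \textit{Smoothness of certain metric projections on Hilbert space}, Trans. Amer. Math. Soc. 184 (1973), 87--100.
\bibitem{Kiselman} C.O. Kiselman, \textit{How smooth is the shadow of a smooth convex body?}, J. London Math. Soc. 33 (1986), 101--109.
\bibitem{Moreau} J.-J. Moreau, \textit{Proximit\'e et dualit\'e dans un espace hilbertien}, Bull. Soc. Math. France 93 (1965), 273--299.
\bibitem{PS} D.H. Phong, J. Sturm, \textit{Algebraic estimates, stability of local zeta functions, and uniform estimates for distribution functions}, Ann. of Math. 152 (2000), 277--329.
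\bibitem{PR} R.A. Poliquin, R.T. Rockafellar, \textit{Generalized Hessian properties of regularized nonsmooth functions}, SIAM J. Optim. 6 (1996), 1121--1137.
\bibitem{TT} L.Q. Thuy, N.T. Toan, \textit{Subgradients of the value function in a parametric convex optimal control problem}, J. Optim. Theory Appl. 170 (2016), 43--64.
\end{thebibliography}
\end{document}
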